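# The clipped profile score: sharp minimax estimation of spatial dependence in the ultra high-dimensional Gaussian SAR model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the spatial coefficient $\rho$ of a Gaussian spatial auto-regressive model can be estimated, in the worst case over designs, when at most $p_0$ of $p\to\infty$ covariates are relevant. The bound $p_0\le p^{1/6}$ is known, and the weight matrix satisfies boundedness and identification conditions. Let $k=p_0\log p$, and let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of the weight matrix. A uniformly consistent estimator exists if and only if
$$k^{-1}\sum_{j\le k^2}\mu_j+\Big(\sum_{j>k^2}\mu_j^2\Big)^{1/2}\to\infty,$$
and the reciprocal of this quantity is then the minimax rate. If also $\log p_0=o(\log p)$, we obtain the minimax half-length of equal-tailed confidence limits, including its constant. It is attained by clipping the spectrum of the likelihood score. Under further design and signal conditions, a sequential algorithm attains it in polynomial time. For inverse-distance weights on a square grid, consistency is possible exactly when $k=o(\sqrt n)$, although likelihood refitting after profiled variable selection can fail with one relevant covariate.

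**Keywords:** spatial auto-regressive model; high-dimensional data; minimax estimation; post-selection inference; sequential method

**Mathematics Subject Classification:** 62H11, 62C20, 62J07

## 1. Introduction

The spatial auto-regressive (SAR) model describes responses that influence one another through a known network. It reads
$$y=\rho Wy+X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I),\tag{1.1}$$
where $W$ is the $n\times n$ weight matrix and $X$ is a fixed $n\times p$ design. The coefficient $\rho$ measures spillovers between units. We assume that $\beta$ has at most $p_0$ non-zero entries, and write $k=p_0\log p$.

Xu and Liu [1] proposed profiled variable selection (PVS) for this model when $p$ may be exponentially large. They traced the failure of penalization methods for $p>n$ to the lack of a consistent initial estimator of $\rho$. In their high-dimensional experiments, the competing methods had to borrow the PVS estimate. That estimate is justified through correct selection, which requires strong signals and an irrepresentability condition. Such justifications are not uniform in the parameters [2]. This leaves a basic question: when can $\rho$ be estimated at all, and how accurately?

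For fixed $p$, likelihood and quadratic-moment estimators were analyzed by Lee [3, 4], and Hayes and Levin [5] gave lower bounds of order $1/\|W\|_F$ for peer effects. Slowly growing dimension is treated in [6, 7]. Debiased methods for high-dimensional network models rely on instruments [8, 9]. In linear regression, Verzelen [10] studied minimax rates over worst-case designs, and Cai and Guo [11] found the order $n^{-1/2}+k/n$ for confidence intervals for one coefficient. To our knowledge, neither the minimax rate for $\rho$ nor the boundary of consistency was known for $p>n$.

We introduce the clipped profile score (CPS) procedure. Under the conditions of Section 3, the contributions are threefold.

1. One norm of $W$ determines the boundary of consistency and the minimax rate over all designs (Theorem 1).
2. When $\log p_0=o(\log p)$, we find the exact asymptotic efficiency bound, and CPS attains it (Theorem 2). One formula covers the entire consistent regime, including the range where the bias from selection dominates the sampling error. The upper bound needs no condition on $X$ or on the signal strength.
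3. A polynomial-time sequential version attains the rate under a sparse eigenvalue condition and a polynomial bound on the signal. It attains the exact constant on a class of nearly orthogonal designs and signals that includes the least favorable ones (Theorem 3).

Several tools are borrowed. Quadratic moments with traceless matrices are standard for SAR models [4]. The optimality criterion and the idea of clipping come from Huber [12], and the duality between bias and variance from Donoho [13]. Sparse signals that imitate extra noise appear in [10]. Our sharp form of that device combines the soft-covering argument of information theory [14] with sparse superposition codes [15]. The pilot estimator is of minimum distance type [16], and the sequential search follows [17].

Section 2 describes the procedure, and Section 3 states its optimality. Section 4 evaluates the results for the three types of weights used in [1]. Section 5 concludes, and Appendix A contains the proofs.

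## 2. The CPS procedure for the SAR model

Fix a compact interval $\mathcal I\subset(-1,1)$ with non-empty interior. The parameter space is
$$\Theta=\{(\rho,\sigma,\beta):\rho\in\mathcal I,\ \sigma>0,\ \|\beta\|_0\le p_0\}.$$
Fix $\alpha\in(0,1/2)$, and let $z=\Phi^{-1}(1-\alpha)$ be the standard normal quantile.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The singular values of $M$, in decreasing order, are $\mu_j(M)$. For symmetric $M$, its positive part is $M_+$. Define
$$\nu(M)=\max\{\operatorname{tr}(P^\top M):\|P\|_F+k\|P\|\le1\},\qquad \nu_n=\nu(W).$$
For $k\geq1$, up to absolute constants,
$$\nu(M)\asymp\frac1k\sum_{j\le k^2}\mu_j(M)+\Big(\sum_{j>k^2}\mu_j(M)^2\Big)^{1/2}.\tag{2.1}$$
This is a case of Holmstedt's formula [18], and is verified in Appendix A.1.

### 2.1. The clipped profile score

Put $A(t)=I-tW$, $G(t)=WA(t)^{-1}$, $\Sigma(t)=A(t)^{-1}A(t)^{-\top}$, and
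$$H(t)=\tfrac12\{G(t)+G(t)^\top\}-n^{-1}\operatorname{tr}\{G(t)\}I.$$
Without covariates, the profile score for $\rho$ at $t$ is $n\,u^\top H(t)u/\|u\|^2$, where $u=A(t)y$. Undetected covariates bias this score most along the extreme eigenvectors of $H(t)$. We therefore clip its spectrum.

Let $M\ne0$ be symmetric with trace zero. For $b<0<a$, write
$$M=P+D_+-D_-,\qquad D_+=(M-aI)_+,\quad D_-=(bI-M)_+.\tag{2.2}$$
Thus $P$ is $M$ with its eigenvalues truncated to $[b,a]$. Choose $a$, $b$ and $J=J(M)>0$ such that
$$\operatorname{tr}D_+=\operatorname{tr}D_-=kJ,\qquad \|P\|_F=\sqrt2\,zJ.\tag{2.3}$$
There is exactly one solution, because $\|P\|_F$ decreases continuously from $\|M\|_F$ to zero as $kJ$ increases from zero to $\|M\|_*/2$. We call $P$ the *clipped version* of $M$. The efficiency bound will be
$$\omega_n(\rho)=\frac1{2J(H(\rho))}.\tag{2.4}$$
It is computed from one eigendecomposition and one scalar equation.

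### 2.2. The CPS procedure

Let $\mathcal M_q=\{A(t)^{-1}X\beta:t\in\mathcal I,\ \|\beta\|_0\le q\}$. The mean of $y$ belongs to the closed set $\mathcal M_{p_0}$. Lemma 3 constructs a set $\mathcal P$ of boundedly many symmetric matrices, which does not depend on $X$ or $y$. The procedure is as follows.

1. Minimize $\|y-m\|$ over $m\in\mathcal M_{p_0}$, and denote the residual by $\widehat e$.

2. Let $(\widetilde\rho,\widetilde\sigma^2)$ minimize
$$\max_{P'\in\mathcal P}\big|\widehat e^\top P'\widehat e-v\operatorname{tr}\{P'\Sigma(t)\}\big|$$
over $(t,v)\in\mathcal I\times[0,\infty)$. Divide $\mathcal I$ into $\lceil\nu_n\rceil$ equal parts, and round $\widetilde\rho$ to the nearest grid point $r$.

3. Let $P$ be the clipped version of $H(r)$, with levels $b<0<a$. Put $Q_\pm=(\pm P)_++(a-b)(\log p)^{-1/4}I$, and compute
$$R_\pm=\min_{m\in\mathcal M_{p_0}}\|Q_\pm^{1/2}A(r)(y-m)\|^2.$$

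4. Output $r$ if $\widetilde\sigma=0$, and otherwise
$$\widehat\rho=r+\frac{(R_+-R_-)/\widetilde\sigma^2+k(a+b)}{2\operatorname{tr}\{PH(r)\}}.\tag{2.5}$$

Step 3 selects variables twice, once for each side of the spectrum. Each minimum has a one-sided error whose worst-case size is known. The term $k(a+b)$ centers the resulting range of biases.

### 2.3. A sequential implementation

The minimizations above range over all small models. They can be replaced by a search that adds the covariate with the largest score, as PVS does, and also permits deletion.

Let $q=K_1p_0$ for a fixed integer $K_1$. For a response $w$ and design $F$, start from the empty model and repeat the following step $\lceil q\log n\rceil$ times. Add the covariate having the largest absolute inner product with the current least squares residual. If the model already had $q$ covariates, delete the old covariate with the smallest absolute coefficient. Then refit. Denote by $\operatorname{Seq}(w,F)$ the best-fitting coefficient vector encountered.

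In Step 1, compute $\operatorname{Seq}(y,A(t)^{-1}X)$ on a grid of $\mathcal I$ with mesh $n^{-K}$, where $K$ is the constant of Section 3. Keep the best fit, and apply Step 2 unchanged.

Next fix $\epsilon\in(0,1)$ and put $\widetilde\beta=\operatorname{Seq}(A(r)y,X)$. Soft-threshold the vector
$$\widetilde\beta+n^{-1}X^\top\{A(r)y-X\widetilde\beta\}$$
at level $(1+\epsilon/6)\widetilde\sigma\sqrt{2\log p/n}$ to obtain $\check\beta$. With $\check e=A(r)y-X\check\beta$ and $P,a,b$ as in Step 3, output
$$\check\rho=r+\frac{\check e^\top P\check e/\widetilde\sigma^2-k(a+b)}{2\operatorname{tr}\{PH(r)\}}.\tag{2.6}$$
For fixed $K$ and $K_1$, the cost is polynomial in $n$ and $p$.

## 3. Minimax optimality of the CPS procedure

All limits are taken as $n\to\infty$, and $K>1$ is fixed. We use the following conditions.

**(C1)** $p\to\infty$ and $1\le p_0\le p^{1/6}$.

**(C2)** $0<\|W\|\le K$, and $\|A(t)^{-1}\|\le K$ for $t\in\mathcal I$.

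**(C3)** For all $t,t'\in\mathcal I$ and $v\in\mathbb R$,
$$\nu\{\Sigma(t)-v\Sigma(t')\}\ge K^{-1}|t-t'|\nu_n.$$

Under (C2) and (C3), $\omega_n(\rho)\asymp1/\nu_n$ uniformly on $\mathcal I$. Below, infima are over all estimators $\rho^*$, which may depend on $X$, $W$ and $p_0$.

**Theorem 1.** *Assume (C1)–(C3).*

*(a) If $\nu_n\to\infty$, then $\widehat\rho-\rho=O_p(1/\nu_n)$, uniformly over all designs and over $\Theta$.*

*(b) There is $c>0$ such that, for every large $n$, some design satisfies*
$$\inf_{\rho^*}\sup_\Theta\Pr\{|\rho^*-\rho|\ge c\min(1,1/\nu_n)\}\ge1/3.$$

*Consequently, an estimator that is consistent uniformly over designs and parameters exists if and only if $\nu_n\to\infty$.*

Call a sequence of designs *nearly orthogonal* if its columns have norm $\sqrt n$ and, for every fixed $C$,
$$\max_{|s|\le Cp_0}\|n^{-1}X_s^\top X_s-I\|\to0.$$
Here $X_s$ consists of the columns indexed by $s$. The next theorem is the main result.

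**Theorem 2.** *Assume (C1)–(C3) and $\nu_n\to\infty$. Fix $\epsilon\in(0,1)$.*

*(a) The CPS estimator satisfies*
$$\limsup_{n\to\infty}\ \sup_X\ \sup_\Theta\ \max_\pm\ \Pr\{\pm(\widehat\rho-\rho)>(1+\epsilon)\omega_n(\rho)\}\le\alpha.$$
*The same holds with the observable quantity $\omega_n(r)$ in place of $\omega_n(\rho)$.*

*(b) Suppose also that $\log p_0=o(\log p)$. For each interior point $\rho_0$ of $\mathcal I$, there are nearly orthogonal designs such that*
$$\liminf_{n\to\infty}\ \inf_{\rho^*}\ \sup_{\Theta_0}\ \max_\pm\ \Pr\{\pm(\rho^*-\rho)\ge(1-\epsilon)\omega_n(\rho_0)\}\ge\Phi\{-(1-\epsilon)z\}>\alpha.$$
*Here $\Theta_0\subset\Theta$ is defined by $|\rho-\rho_0|\le2\omega_n(\rho_0)$ and $\|X\beta\|^2\le Ck\sigma^2$, for a constant $C$.*

Thus $\omega_n(\rho)$ is the exact asymptotic minimax half-length with error probability $\alpha$ in each tail. Without covariates, the efficient Fisher information for $\rho$ is $2\|H(\rho)\|_F^2$, which gives half-length $z/(\sqrt2\|H(\rho)\|_F)$. The following result says when this classical value survives, and what replaces it for large $k$.

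**Proposition 1.** *Assume (C1)–(C3), and write $H=H(\rho)$. Then $\omega_n(\rho)\sim z/(\sqrt2\|H\|_F)$ if and only if*
$$\sum_{j\le k^2}\mu_j(H)^2=o(\|H\|_F^2).$$
*If $k/\sqrt n\to\infty$, then $\omega_n(\rho)\sim k/\|H\|_*$.*

The sequential implementation needs one more condition.

**(C4)** The columns of $X$ have norm $\sqrt n$. For $|s|\le2K_1p_0$, the eigenvalues of $X_s^\top X_s$ lie in $[n/K,Kn]$. Also, $\|X\beta\|\le n^K\sigma$.

**Theorem 3.** *Assume (C1)–(C4) and $\nu_n\to\infty$, with $K_1$ sufficiently large in terms of $K$.*

*(a) The sequential pilot satisfies $r-\rho=O_p(1/\nu_n)$, uniformly under these conditions.*

*(b) If the designs are nearly orthogonal and $\|WX\beta\|=o(\sigma\nu_n\sqrt k)$, then*
$$\limsup_{n\to\infty}\max_\pm\Pr\{\pm(\check\rho-\rho)>(1+\epsilon)\omega_n(\rho)\}\le\alpha.$$

The designs and parameters in Theorem 2(b) meet the requirements of Theorem 3(b). Hence, when $\log p_0=o(\log p)$, its constant is also optimal.

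Condition (C1) includes the dimensions of [1] when $p\ge n$. Condition (C2) excludes dominant units and unit roots. Condition (C3) says, quantitatively, that different values of $\rho$ do not give proportional covariance matrices. It is automatic for a standard class of weights.

**Proposition 2.** *Conditions (C2) and (C3) hold, with a suitable $K$, in either of the following cases.*

*(a) $W$ is the row standardization of a symmetric non-negative matrix with zero diagonal, whose row sums are positive and have bounded ratios.*

*(b) Condition (C2) holds, and $\min_v\|\Sigma(t)-v\Sigma(t')\|_F\ge c\sqrt n|t-t'|$ on $\mathcal I^2$ for a fixed $c>0$.*

## 4. Three weight matrices

Assume (C1). Proposition 2(a) applies to each example below. Consistency is understood uniformly, as in Theorem 1.

### 4.1. Rook weights

Here $\|W\|_F^2\asymp n$ and $\nu_n\asymp n/(\sqrt n+k)$. Consistency is possible exactly when $k=o(n)$, and the rate is $n^{-1/2}+k/n$.

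On a square torus, the eigenvalues are $(\cos\theta_1+\cos\theta_2)/2$ at the Fourier frequencies. Therefore $\|W\|_F^2=n/4$ and $\|W\|_*\sim4n/\pi^2$. Proposition 1 gives
$$\omega_n(0)\sim z\sqrt{2/n}\quad(k\ll\sqrt n),\qquad \omega_n(0)\sim\frac{\pi^2}{4}\frac{p_0\log p}{n}\quad(\sqrt n\ll k\ll n).$$

### 4.2. Case weights

Suppose there are $g$ groups of size $\ell\ge2$, with equal weights within groups. If $\Pi$ projects onto vectors that are constant within groups, then
$$H(\rho)=\frac{\ell}{(1-\rho)(\ell-1+\rho)}(\Pi-I/\ell).$$
Its clipped version is a multiple of itself. With $g'=g(1-1/\ell)$, equation (2.3) gives
$$\omega_n(\rho)=\frac{(1-\rho)(\ell-1+\rho)}{2\ell}\cdot\frac{z\sqrt{2g'}+k}{g'}.$$
Consistency is possible exactly when $p_0\log p=o(g)$, however large the groups are.

### 4.3. Inverse-distance weights

Place the units on a $\sqrt n\times\sqrt n$ integer grid, with distances $d_{ij}$. Let $W$ be the row standardization of $S$, where $S_{ij}=1/d_{ij}$ and $S_{ii}=0$. The row sums of $S$ are of order $\sqrt n$. Hence $\|W\|_F^2\asymp\log n$ and $\nu_n\asymp\nu(S)/\sqrt n$.

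Put $h=\max(2,\sqrt n/k)$. The matrix $S'_{ij}=(d_{ij}^2+h^2)^{-1/2}$ is positive semidefinite, being a mixture of Gaussian kernels. Thus $\|S'\|_*=n/h$. Off the diagonal, $|S_{ij}-S'_{ij}|\le\min(d_{ij}^{-1},h^2d_{ij}^{-3})$. Consequently,
$$\nu(S)\le\|S-S'\|_F+\|S'\|_*/k\le C\sqrt{n\log h}.$$

Conversely, suppose $k\le\sqrt n/2$, and let $P$ retain the entries of $S$ with $d_{ij}\le h$. Then $\operatorname{tr}(PS)=\|P\|_F^2\asymp n\log h$ and $k\|P\|\le C\sqrt n$. This gives a lower bound of the same order.

Consistency is therefore possible exactly when $k=o(\sqrt n)$, and the minimax rate is then
$$\{\log(n/k^2)\}^{-1/2}.$$
Likelihood refitting can fail far inside this range.

**Proposition 3.** *Take these inverse-distance weights, with $p_0=1$, $n\le p\le n^K$, and zero in the interior of $\mathcal I$. There are nearly orthogonal designs and parameters with $\rho=0$ for which the PVS estimate of [1], started from the empty model, satisfies*
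$$\Pr(|\widehat\rho_{\rm PVS}|\ge c)\to1$$
*for some $c>0$. In the same setting, the CPS error is $O_p\{(\log n)^{-1/2}\}$.*

The covariate in this example is too weak for the signal condition of [1], so the example lies outside the selection theorem stated there.

## 5. Conclusions

Under (C1)–(C3), the worst-case cost of not knowing the relevant covariates depends on $p_0\log p$ and on the spectrum of the network. When $\nu_n\to\infty$ and $\log p_0=o(\log p)$, equations (2.3) and (2.4) give this cost exactly. The same decomposition produces both sides of the result: the clipped matrix defines the estimator, and the two removed pieces define the least favorable covariates.

The results use Gaussian errors and a known sparsity bound. A particular design may permit smaller errors than the worst case. Adaptation to unknown sparsity, and the exact constant when $p_0$ is a positive power of $p$, are not settled here.

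## A. Proofs

The positive constants $c,C$ may change between occurrences and do not depend on $n$.

For the upper bounds, we argue along an arbitrary sequence of designs and parameters, which gives uniformity. By scale equivariance we take $\sigma=1$. We write $m_0=\mathrm Ey$ and $e=y-m_0=A(\rho)^{-1}\xi$, where $\xi\sim N(0,I)$.

### A.1. Matrix preliminaries

The norm $\nu$ is unitarily invariant, and
$$\nu(UMV)\le\|U\|\|V\|\nu(M),\qquad \nu(M)\le\min(\|M\|_F,\|M\|_*/k).$$
For symmetric $M$, the maximum defining $\nu(M)$ is attained at a symmetric matrix. Also,
$$\nu(I)=\frac n{\sqrt n+k},\qquad \nu\{n^{-1}\operatorname{tr}(M)I\}\le\nu(M).\tag{A.1}$$
These follow from $|\operatorname{tr}P|\le\min(\sqrt n\|P\|_F,n\|P\|)$ and the choice $P=\pm I/(\sqrt n+k)$. In particular, $\nu_n\le K\nu(I)\le Kn/k$.

To verify (2.1), call its two terms $T_1$ and $T_2$. The triangle inequality gives $\nu(M)\le T_1+T_2$. For lower bounds, take $P$ with the singular vectors of $M$. Setting its first $\min(n,\lfloor k^2\rfloor)$ singular values to $1/k$, and the others to zero, gives $\nu(M)\ge T_1/2$. Taking instead the remaining part of $M$ gives $\nu(M)\ge T_2^2/(T_2+2T_1)$. Hence $\nu(M)\ge(T_1+T_2)/6$.

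For symmetric $P'$, put
$$\Gamma(P')=\sqrt2z\|P'\|_F+k\{\lambda_{\max}(P')-\lambda_{\min}(P')\}.$$

**Lemma 1.** *In (2.2) and (2.3), $\operatorname{tr}P=0$. With $\bar P=P/\|P\|_F$, every symmetric $P'$ satisfies*
$$\frac{\operatorname{tr}(P'M)}{J(M)}\le\sqrt2z\operatorname{tr}(P'\bar P)+k\{\lambda_{\max}(P')-\lambda_{\min}(P')\}\le\Gamma(P'),\tag{A.2}$$
*with equality for $P'=P$. With $J(0)=0$, the function $J$ is a norm on traceless symmetric matrices, and $J\asymp\nu$ there. Moreover,*
$$\|\bar P\|^2\le\frac{\|M\|}{kJ(M)}.\tag{A.3}$$

*Proof.* The trace identity and (A.2) follow by substituting (2.2) and (2.3). Equality holds at $P$ because $P$ equals $a$ on the range of $D_+$ and $b$ on the range of $D_-$.

Thus $J(M)=\max_{P'\ne0}\operatorname{tr}(P'M)/\Gamma(P')$, which is a norm. We always have $\Gamma(P')\le C(\|P'\|_F+k\|P'\|)$. The reverse inequality holds up to a constant for traceless matrices, including $P$. Hence $J\asymp\nu$.

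Finally, $D_+$ and $D_-$ each have rank at least $kJ(M)/\|M\|$. Both $a$ and $b$ are eigenvalues of $P$ with at least this multiplicity, which proves (A.3). □

For $B=A(t')A(t)^{-1}=I+(t-t')G(t)$, condition (C2) gives
$$\nu(BB^\top-vI)\asymp\nu\{\Sigma(t)-v\Sigma(t')\}.\tag{A.4}$$
Take $v=1+2(t-t')\operatorname{tr}G(t)/n$, divide by $|t-t'|$, and let $t'\to t$. Condition (C3) gives $\nu(H(t))\ge c\nu_n$. The reverse bound follows from (A.1). Since $G(t)-G(t')=(t-t')G(t)G(t')$, we obtain
$$J(H(t))\asymp\nu_n,\quad J(H(t)-H(t'))\le C|t-t'|\nu_n,\quad \frac{\omega_n(t)}{\omega_n(t')}=1+O(|t-t'|).\tag{A.5}$$

### A.2. The pilot estimator

**Lemma 2.** *Let $T$ be a deterministic invertible matrix with condition number $\kappa$. For $1\le q\le p$,*
$$\sup_{0\ne h\in\mathcal M_q-m_0}\frac{|\xi^\top Th|}{\|Th\|}\le\sqrt{2q\log p}+C\kappa\sqrt q+O_p(1).$$

*Proof.* We have
$$A(t)^{-1}X\beta'-m_0=A(t)^{-1}(X\beta'-m_0+tWm_0).$$
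Fix a support $s$ of size $q$. Let the columns of $U$ be an orthonormal basis of $\operatorname{span}(X_s,m_0,Wm_0)$, and put $F(t)=TA(t)^{-1}U$. The supremum over this support is at most
$$Y_s=\sup_{t\in\mathcal I,\,w\ne0}\frac{|\xi^\top F(t)w|}{\|F(t)w\|}\le C\|T^{-1}\|\sup_t\|F(t)^\top\xi\|.$$
For any $t_0\in\mathcal I$,
$$\mathrm E\sup_t\|F(t)^\top\xi\|\le\|F(t_0)\|_F+\int_{\mathcal I}\|F'(t)\|_F\,dt\le C\|T\|\sqrt q.$$
Thus $\mathrm EY_s\le C\kappa\sqrt q$. Since $Y_s$ is a 1-Lipschitz function of $\xi$, Gaussian concentration gives $\Pr(Y_s>\mathrm EY_s+x)\le e^{-x^2/2}$. A union bound over at most $p^q$ supports completes the proof. □

**Lemma 3.** *There is a set $\mathcal P$ of at most $C$ symmetric matrices, each satisfying $\|P\|_F+k\|P\|\le1$, such that for all $t,t'\in\mathcal I$ and $v\in\mathbb R$,*
$$\max_{P\in\mathcal P}|\operatorname{tr}[P\{\Sigma(t)-v\Sigma(t')\}]|\ge c\{|t-t'|\nu_n+|v-1|\nu(I)\}.$$

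*Proof.* Put $x_1=(t-t')\nu_n$ and $x_2=(1-v)\nu(I)$. Then
$$D:=\Sigma(t)-v\Sigma(t')=\frac{x_1}{\nu_n}\int_0^1\Sigma'(t'+w(t-t'))\,dw+\frac{x_2}{\nu(I)}\Sigma(t').\tag{A.6}$$
By (C2), $\nu(\Sigma')+\nu(\Sigma'')\le C\nu_n\le C\nu(I)$ and $\nu(\Sigma)\asymp\nu(I)$. Hence $\nu(D)\ge c|x_2|-C|x_1|$. Together with (C3), this gives $\nu(D)\ge c(|x_1|+|x_2|)$.

The normalized matrices $D/\nu(D)$ therefore lie in the image, under the right side of (A.6), of a fixed bounded set of points $(t,t',x_1,x_2)$. This map is $C$-Lipschitz in the norm $\nu$. A fixed finite grid thus gives a $1/4$-net.

For each net point $D'$, put in $\mathcal P$ a symmetric maximizer in the definition of $\nu(D')$. Some member of $\mathcal P$ then satisfies $\operatorname{tr}(PD)\ge\nu(D)/2$. □

Each of these maximizers solves a convex program, and a fixed small numerical error only changes $c$.

**Lemma 4.** *Suppose $\widehat m\in\mathcal M_q$, with $q\le Cp_0$, and $\widehat e=y-\widehat m$ satisfies $\|\widehat e\|^2\le\|e\|^2+O_p(k)$. Then Step 2 gives*
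$$|r-\rho|+|\widetilde\sigma^2-1|=O_p(1/\nu_n).$$

*Proof.* Put $h=\widehat m-m_0$. For a deterministic positive definite $Q$ with bounded condition number, Lemma 2 with $T=A(\rho)^{-\top}Q$ gives
$$|e^\top Qh|\le O_p(\sqrt k)\|Q\|\|h\|.$$
Since $\|h\|^2\le2e^\top h+O_p(k)$, we get $\|h\|=O_p(\sqrt k)$.

For non-zero $P\in\mathcal P$, apply the same bound to $P+2\|P\|I$ and $2\|P\|I$. It follows that
$$\widehat e^\top P\widehat e=e^\top Pe+O_p(k\|P\|)=\operatorname{tr}\{P\Sigma(\rho)\}+O_p(1).$$
The criterion in Step 2 is therefore $O_p(1)$ at $(\rho,1)$, and hence at its minimizer. The triangle inequality and Lemma 3 give the result. Rounding adds $O(1/\nu_n)$. □

The minimizer in Step 1 satisfies the hypothesis, because $m_0\in\mathcal M_{p_0}$.

### A.3. Proof of Theorems 1(a) and 2(a)

We use Le Cam's discretization argument. By Lemma 4, with arbitrarily high probability $r$ is one of boundedly many grid points within $O(1/\nu_n)$ of $\rho$. It suffices to prove expansion (A.9) below for each deterministic sequence with
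$$\delta=\rho-r=O(1/\nu_n),$$
using a normal term that does not depend on $r$.

Put $B=I+\delta G(\rho)$ and $u=A(r)e=B\xi$. Let $P$ be the clipped version of $H(r)$, and write $\Gamma=\Gamma(P)$. Lemma 1 gives
$$2\operatorname{tr}\{PH(r)\}=\Gamma/\omega_n(r).$$
Also, $|\operatorname{tr}(PM)|\le C\Gamma\nu(M)$ for every $M$.

*The effect of selection.* For $Q=Q_\pm$, the difference $u^\top Qu-R_\pm$ equals
$$\max_{h\in\mathcal M_{p_0}-m_0}\{2\xi^\top Th-\|Q^{1/2}A(r)h\|^2\},\qquad T=B^\top QA(r).$$
The condition number of $T$ is $O\{(\log p)^{1/4}\}$, so the supremum in Lemma 2 is at most $\sqrt{2k}(1+o_p(1))$. Furthermore,
$$\|Th\|\le\|B\|\|Q\|^{1/2}\|Q^{1/2}A(r)h\|,\qquad \|B\|\to1.$$
Maximizing the resulting scalar quadratic gives
$$0\le u^\top Q_\pm u-R_\pm\le2k\|Q_\pm\|(1+o_p(1)).$$
Now $Q_+-Q_-=P$, $\|Q_+\|=a+o(a-b)$ and $\|Q_-\|=-b+o(a-b)$. Hence, for a random variable with $|\zeta|\le1$,
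$$R_+-R_-+k(a+b)=u^\top Pu+k(a-b)\zeta+o_p(\Gamma).\tag{A.7}$$

*The mean of the quadratic form.* Since $\operatorname{tr}P=0$, (A.5) gives
$$\begin{aligned}\mathrm E(u^\top Pu)&=2\delta\operatorname{tr}\{PH(\rho)\}+\delta^2\operatorname{tr}\{PG(\rho)G(\rho)^\top\}\\&=\delta\Gamma/\omega_n(r)+O(\delta^2\nu_n\Gamma).\end{aligned}$$
The remainder is $o(\Gamma)$.

*Its fluctuation.* Let $\bar P_\rho$ be the clipped version of $H(\rho)$, scaled to Frobenius norm one, and set $Z=\xi^\top\bar P_\rho\xi/\sqrt2$. By (A.3), $\|\bar P_\rho\|\to0$. Lyapunov's theorem gives $Z\Rightarrow N(0,1)$.

By (A.5), $\operatorname{tr}\{PH(\rho)\}=J(H(\rho))\Gamma(1+o(1))$. Apply the first inequality in (A.2) with $M=H(\rho)$ and $P'=P$. It gives
$$0\le\|P\|_F-\operatorname{tr}(P\bar P_\rho)=o(\Gamma).$$
Consequently,
$$\big\|P-\|P\|_F\bar P_\rho\big\|_F^2=2\|P\|_F\{\|P\|_F-\operatorname{tr}(P\bar P_\rho)\}=o(\Gamma^2).$$
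Also, $\|B^\top PB-P\|_F=o(\Gamma)$. Since $\operatorname{Var}(\xi^\top M\xi)=2\|M\|_F^2$ for symmetric $M$,
$$u^\top Pu=\delta\Gamma/\omega_n(r)+\sqrt2\|P\|_FZ+o_p(\Gamma).\tag{A.8}$$

*Conclusion.* These expansions show that $R_+-R_-=O_p(\Gamma)$. Dividing it by $\widetilde\sigma^2=1+o_p(1)$ changes it by $o_p(\Gamma)$. Substitution in (2.5) gives
$$\frac{\widehat\rho-\rho}{\omega_n(r)}=\frac{\sqrt2\|P\|_FZ+k(a-b)\zeta}{\sqrt2\|P\|_Fz+k(a-b)}+o_p(1).\tag{A.9}$$
As $Z$ does not depend on $r$, this also holds for the random pilot. The fraction is at most $1$ when $Z\le z$, and at least $-1$ when $Z\ge-z$. It is also $O_p(1)$. Together with (A.5), this proves both assertions. □

### A.4. Proof of Theorems 1(b) and 2(b)

The next lemma shows that sparse means can imitate an increase in covariance. Write $\mathrm{TV}$ for total variation distance, and put $p_1=\lfloor p/(2p_0)\rfloor$.

**Lemma 5.** *Assume (C1). Let $V\succ0$ and $D\succeq0$ commute, and put $V_l=Ve^{lD/p_0}$. For $1\le l\le p_0$, let $\pi_l$ be the empirical law of $p_1$ independent $N(0,V_l-V_{l-1})$ vectors. Then*
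$$\mathrm E\,\mathrm{TV}\{\pi_1*\cdots*\pi_{p_0}*N(0,V),\,N(0,Ve^D)\}\to0$$
*in either of these cases:*

*(i) $\operatorname{tr}D\le k/10$.*

*(ii) $\log p_0=o(\log p)$ and $\operatorname{tr}D\le2(1-\eta)k$ for a fixed $\eta\in(0,1)$.*

*Proof.* Convolution contracts total variation. By telescoping, the distance is at most
$$\sum_{l=1}^{p_0}\mathrm{TV}\{\pi_l*N(0,V_{l-1}),N(0,V_l)\}.\tag{A.10}$$
Fix $l$, and let $\Lambda(x,Y)$ be the density of $N(x,V_{l-1})$ relative to $N(0,V_l)$, evaluated at $Y$. The expected $l$th term is
$$\tfrac12\,\mathrm E\Big|p_1^{-1}\sum_j\Lambda(x_j,Y)-1\Big|,$$
where $Y\sim N(0,V_l)$ is independent of the sampled vectors $x_j$.

For each $Y$, the mean of $\Lambda(x_j,Y)$ is one. Split $\Lambda$ at $p^\gamma$. Bound the lower part by its variance and the upper part by its mean. This bounds the expected term by
$$(p^\gamma/p_1)^{1/2}+\Pr\nolimits_*(\Lambda>p^\gamma).$$
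Under $\Pr_*$, we have $x\sim N(0,V_l-V_{l-1})$ and $Y\mid x\sim N(x,V_{l-1})$.

Diagonalize $V$ and $D$ together, and let $d_i$ be the eigenvalues of $D/p_0$. Under $\Pr_*$, coordinate $i$ contributes $d_i/2+(U_i^2-U_i'^2)/2$ to $\log\Lambda$. Here $U_i,U_i'$ are standard normal with correlation $e^{-d_i/2}$. Their sum and difference are independent, so
$$\log\Lambda\ \overset d=\ \frac{\operatorname{tr}D}{2p_0}+\sum_i\sqrt{1-e^{-d_i}}\,g_ig_i',$$
with independent standard normal $g_i,g_i'$.

For $|t|\le1/2$, we have $\mathrm Ee^{tg_ig_i'}=(1-t^2)^{-1/2}\le e^{t^2}$. Thus, for $0<\lambda\le1/2$, Markov's inequality bounds the expectation of (A.10) by
$$p_0\Big[(p^\gamma/p_1)^{1/2}+p^{-\lambda\gamma}\exp\{(\lambda/2+\lambda^2)\operatorname{tr}D/p_0\}\Big].$$

In case (i), take $\lambda=1/2$ and $\gamma=0.45$. The bound is $O(p_0^{3/2}p^{-0.275}+p_0p^{-0.175})$, which tends to zero.

In case (ii), take $\lambda=\eta/8$ and $\gamma=1-\eta/2$. The bound is $O(p_0^{3/2}p^{-\eta/4}+p_0p^{-\eta^2/32})$, which also tends to zero. □

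*The two hypotheses.* Fix an interior point $\rho_0$ of $\mathcal I$. For small $\delta>0$, put
$$\rho_1=\rho_0+\delta,\qquad B=I+\delta G(\rho_1),\qquad \sigma_0=1,\qquad \sigma_1=|\det B|^{-1/n}.$$
The matrix $L=\log(\sigma_1^2BB^\top)$ is traceless, and $\|L\|\le C\delta$. Under $(\rho_0,\sigma_0)$ and $(\rho_1,\sigma_1)$, respectively, the observation $A(\rho_0)y$ has law
$$N(X\beta,I)\qquad\text{and}\qquad N(BX\beta,e^L).$$

The matrix $F=BB^\top-I$ satisfies $\|F\|\le C\delta$ and $\nu(F)\le C\delta\nu_n$. Hence $\nu\{\log(I+F)-F\}\le C\delta^2\nu_n$. Taking traceless parts and using (A.5), we obtain $\nu\{L-2\delta H(\rho_0)\}\le C\delta^2\nu_n$. Therefore
$$J(L)=\frac{\delta}{\omega_n(\rho_0)}\{1+O(\delta)\}.\tag{A.11}$$

*The design and the priors.* Decompose $L=P_L+D_+-D_-$ by (2.2) and (2.3). All four matrices commute.

Apply Lemma 5 with $(V,D)=(I,D_+)$, and use the sampled vectors as the first $p_0$ blocks of columns of $X$. Apply it independently with $(V,D)=(e^L,D_-)$, multiply the sampled vectors by $B^{-1}$, and use them as the next $p_0$ blocks. Fill any remaining columns with independent $N(0,I)$ vectors.

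Under the first hypothesis, choose one column uniformly and independently from each of the first $p_0$ blocks, and give it coefficient one. Under the second hypothesis, do the same with the next $p_0$ blocks. Both priors are supported on $\Theta$.

Whenever Lemma 5 applies, the two mixture laws, conditional on $X$, are within $o_p(1)$ in total variation of $N(0,e^{D_+})$ and $N(0,e^{D_++P_L})$. We may therefore fix a realization of $X$ for which their distance is at most
$$\tau_n+o(1),\qquad \tau_n=\mathrm{TV}\{N(0,I),N(0,e^{P_L})\}.$$
For every estimator, the two mixture probabilities then satisfy
$$\Pr\nolimits_0(\rho^*-\rho_0\ge\delta/2)+\Pr\nolimits_1(\rho^*-\rho_1\le-\delta/2)\ge1-\tau_n-o(1).\tag{A.12}$$

*Proof of Theorem 1(b).* Take $\delta=c\min(1,1/\nu_n)$ with $c$ small. By (A.5) and (A.11), $J(L)\le Cc$. Thus Lemma 5(i) applies, and $\|P_L\|_F\le Cc$. Pinsker's inequality gives $\tau_n\le C\|P_L\|_F\le1/4$. One of the probabilities in (A.12) is at least $1/3$ for large $n$. □

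*Proof of Theorem 2(b).* Take $\delta=2(1-\epsilon)\omega_n(\rho_0)$. Then $J(L)\to2(1-\epsilon)$, so Lemma 5(ii) applies with $\eta=\epsilon/2$. By (2.3) and (A.3),
$$\|P_L\|_F\to2\sqrt2(1-\epsilon)z,\qquad \|P_L\|\to0.$$
Under $N(0,I)$, the log-likelihood ratio of $N(0,e^{P_L})$ is $\xi^\top(I-e^{-P_L})\xi/2$. It converges in law to $N(-d^2/2,d^2)$, where $d=2(1-\epsilon)z$. Since $1-\tau_n$ is the expected minimum of one and the likelihood ratio,
$$1-\tau_n\to2\Phi(-d/2)=2\Phi\{-(1-\epsilon)z\}.$$
Equation (A.12) gives the required probability bound.

It remains to check the design and the signal size. The eigenvalues of $V_l-V_{l-1}$ are comparable to those of $D/p_0$. Also, $\|D_\pm\|\le C/\nu_n$, $\operatorname{tr}D_\pm\asymp k$, and $B$ has bounded condition number. Since $k\nu_n\le Kn$, the covariance $\Omega_j$ of every column satisfies
$$\|\Omega_j\|/\operatorname{tr}\Omega_j\le C/(k\nu_n).$$

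Let $\bar X$ have columns $X_j/\sqrt{\operatorname{tr}\Omega_j}$. For a unit vector $w$, the Gaussian vector $\bar Xw$ has covariance of trace one and norm at most $C/(k\nu_n)$. Bernstein's inequality gives
$$\Pr(|\|\bar Xw\|^2-1|>x)\le2e^{-cx^2k\nu_n},\qquad 0<x\le1.$$
Take $q=\lceil p_0\sqrt{\nu_n}\rceil$. Use a $1/4$-net of the unit sphere on each support of size $\min(q,p)$. There are at most $(9p)^q$ net points in total, so a union bound gives
$$\max_{|s|\le q}\|\bar X_s^\top\bar X_s-I\|=o_p(1).$$

We choose the realization of $X$ to have this property as well. Under either prior, $X\beta$ is a sum of $p_0$ nearly orthogonal columns, each of squared norm $O(\log p)$. Thus $\|X\beta\|^2\le Ck$, while $\sigma_1\to1$. Finally, rescale the columns to norm $\sqrt n$ and adjust the coefficients accordingly. □

### A.5. Proof of Theorem 3

**Lemma 6.** *Suppose the eigenvalues of $F_s^\top F_s$ lie in $[\kappa_-,\kappa_+]$ for $|s|\le2q$. Put $\kappa=\kappa_+/\kappa_-$, and let $K_1\ge1+4\kappa^2$. For every $p_0$-sparse $\beta$,*
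$$\|w-F\operatorname{Seq}(w,F)\|^2\le\|w-F\beta\|^2+n^{-K_1/(2\kappa)}\|w\|^2.$$

*Proof.* We adapt the replacement argument of [17]. Let $\beta'$ be the current fit and $e'$ its residual. Put $h=\beta-\beta'$, $\psi=\|F^\top e'\|_\infty$, and $g=\|e'\|^2-\|w-F\beta\|^2$. If $g\le0$ at any step, we are done.

Otherwise, orthogonality of $e'$ to the selected columns gives
$$g+\kappa_-\|h\|^2\le2e'^\top Fh\le2\psi\sqrt{p_0}\|h\|.$$
Squaring yields $4p_0\psi^2\ge2\kappa_-g+\kappa_-^2\|h\|^2$.

If the model has size $q$, at least $q-p_0$ of its indices lie outside the support of $\beta$. The deleted coefficient therefore has square at most $\|h\|^2/(q-p_0)$. Give the added covariate the coefficient $\pm\psi/\kappa_+$, and make the deletion if required. The residual sum of squares decreases by at least
$$\frac{\psi^2}{\kappa_+}-\frac{\kappa_+\|h\|^2}{q-p_0}\ge\frac g{2\kappa p_0}.$$
Refitting can only decrease it further. Since initially $g\le\|w\|^2$, iteration proves the lemma. □

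*Proof of (a).* By (C2) and (C4), the designs $A(t)^{-1}X$ have bounded sparse condition numbers. Also, $\|y\|=O_p(n^K)$. At the grid point nearest $\rho$, the deterministic vector $A(t)^{-1}X\beta-m_0$ has bounded norm. Hence
$$\|y-A(t)^{-1}X\beta\|^2=\|e\|^2+O_p(1).$$
For large $K_1$, Lemma 6 verifies the hypothesis of Lemma 4. □

*Proof of (b).* As in A.3, treat $r$ as deterministic, with $\delta=\rho-r=O(1/\nu_n)$. Then
$$A(r)y=X\beta+f+u,\qquad f=\delta G(\rho)X\beta,\qquad u=\{I+\delta G(\rho)\}\xi.$$
The vector $f$ is deterministic, and $\|f\|=o(\sqrt k)$. Gaussian tail bounds give
$$\|X^\top u\|_\infty\le(1+o_p(1))\sqrt{2n\log p}.\tag{A.13}$$
By Lemma 6,
$$\|X(\widetilde\beta-\beta)\|^2\le2(u+f)^\top X(\widetilde\beta-\beta)+o_p(1).$$
Sparsity and (A.13) imply $\|\widetilde\beta-\beta\|=O_p(\sqrt{k/n})$.

The vector being thresholded is $\beta+X^\top u/n+\Delta$, where
$$\Delta=(I-X^\top X/n)(\widetilde\beta-\beta)+X^\top f/n.$$
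Near orthogonality gives
$$\max_{|s|\le p_0}\|\Delta_s\|=o_p(\sqrt{k/n}).\tag{A.14}$$

Let $s_0$ be the support of $\beta$, and put $h=\check\beta-\beta$. By (A.13), with probability tending to one, every non-zero $h_j$ outside $s_0$ satisfies $|h_j|\le|\Delta_j|$ and $|\Delta_j|\ge c\epsilon\sqrt{\log p/n}$. By (A.14), there are then fewer than $p_0$ such coordinates, and
$$\|h_{s_0^c}\|=o_p(\sqrt{k/n}).$$
On $s_0$, thresholding moves each coordinate by at most the threshold. Since $\|X_{s_0}^\top u\|=O_p(\sqrt{np_0})$,
$$\|h_{s_0}\|\le(1+\epsilon/6+o_p(1))\sqrt{2k/n}.$$

Thus $\check e=u+w$, where $w=f-Xh$ and $\|w\|^2\le2k\{(1+\epsilon/6)^2+o_p(1)\}$. The Gaussian bounds
$$u^\top Pf=O_p(\|P\|\|f\|),\quad \|X_{s_0}^\top Pu\|=O_p(\|P\|\sqrt{np_0}),\quad \|X^\top Pu\|_\infty=O_p(\|P\|\sqrt{n\log p})$$
show that $u^\top Pw=o_p(k\|P\|)$. Finally, $b\|w\|^2\le w^\top Pw\le a\|w\|^2$. Hence
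$$\check e^\top P\check e-k(a+b)=u^\top Pu+k(a-b)\zeta+o_p(\Gamma),\qquad |\zeta|\le1+5\epsilon/6.$$
Use this in place of (A.7). The rest of A.3 proves the assertion. □

### A.6. Proofs of the propositions

*Proof of Proposition 1.* Rescale $H$ so that $\|H\|_F=1$, and let $P$ be its clipped version. The first asserted equivalence for $\omega_n$ means that $\sqrt2zJ(H)=\|P\|_F\to1$.

Suppose the spectral condition holds. Obtain $P'$ from $H$ by removing the $\lfloor k^2\rfloor$ eigenvalues largest in absolute value. Then $\|P'\|_F\to1$, $\operatorname{tr}(P'H)\to1$ and $k\|P'\|\to0$. Equation (A.2) gives $\sqrt2zJ(H)\ge1-o(1)$. The opposite bound follows from $\|P\|_F\le1$.

Conversely, suppose $\|P\|_F\to1$. We have
$$\|P\|_F^2+kJ(H)(a-b)=\operatorname{tr}(PH)\le\|P\|_F.$$
Therefore $k\|P\|\to0$ and $\|H-P\|_F^2\le1-\|P\|_F^2\to0$. It follows that
$$\sum_{j\le k^2}\mu_j(H)^2\le(k\|P\|+\|H-P\|_F)^2\to0.$$

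For the last assertion, return to the original scale. Equation (2.3) gives $kJ(H)\le\|H\|_*/2$. Applying (A.2) with $P'=\operatorname{sign}(H)/2$ then gives
$$k\le\omega_n(\rho)\|H\|_*\le k+z\sqrt{n/2}.\qquad\square$$

*Proof of Proposition 2.* In case (a), $W=T^{-1}ST$, where $T$ has bounded condition number and $S$ is symmetric and traceless, with eigenvalues $\lambda_j\in[-1,1]$. Thus (C2) holds and $\nu(S)\asymp\nu_n$.

Put $B=A(t')A(t)^{-1}$. The spectrum of $BB^\top$ lies in a fixed interval $[c,C]$. Moving $v$ to its nearest point in that interval cannot increase $\nu(BB^\top-vI)$, so assume $v\in[c,C]$.

Weyl's theorem states that the logarithms of the absolute eigenvalues of an invertible matrix are majorized by the logarithms of its singular values [19, Chapter II]. Convex symmetric functions preserve this order. Therefore
$$\nu(BB^\top-vI)\ge c\,\nu\{\log(BB^\top)-(\log v)I\}\ge c\,\nu[\operatorname{diag}\{f(\lambda_j)-\log v\}],$$
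where $f(\lambda)=2\log\{(1-t'\lambda)/(1-t\lambda)\}$.

On $[-1,1]$, the function $f$ is monotone and $|f'|\ge|t-t'|/2$. Hence, for some $\lambda^*\in[-1,1]$, the last expression is at least $c|t-t'|\nu(S-\lambda^*I)$. Since $\operatorname{tr}S=0$, (A.1) gives $\nu(S-\lambda^*I)\ge\nu(S)/2$. Now (A.4) proves (C3).

In case (b), put $D=\Sigma(t)-v\Sigma(t')$ and $x=|t-t'|+|v-1|$. Condition (C2) gives $\|D\|\le Cx$ and $\|D\|_F\ge\sqrt n(c|v-1|-C|t-t'|)$. With the hypothesis, this yields $\|D\|_F\asymp\sqrt n\,x$. For $x>0$,
$$\nu(D)\ge\frac{\|D\|_F^2}{\|D\|_F+k\|D\|}\ge cx\,\nu(I)\ge c|t-t'|\nu_n.\qquad\square$$

*Proof of Proposition 3.* Let $X_1$ be the indicator of half of the grid, scaled to norm $\sqrt n$. All off-diagonal weights are at least $c/n$, so $X_1^\top WX_1\ge cn$. For $j\ge2$, let $X_j=\sqrt n\,g_j/\|g_j\|$ with independent $g_j\sim N(0,I)$. The correlations between distinct columns are uniformly $o_p(1)$.

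Take $\rho=0$, $\sigma=1$ and $X\beta=c_0\sqrt{\log p/n}\,X_1$, where $c_0>0$ is fixed and $c_0(1+\|W\|)\le1$. Since $\|W\|_F^2\asymp\log p$, with probability tending to one,
$$\|Wy\|^2\le C\log p,\qquad y^\top Wy\ge c\log p.\tag{A.15}$$
In particular, $\|A(t)y\|^2=n(1+o_p(1))$ uniformly for $|t|<1$.

With the extended Bayesian information criterion of [1], a first covariate is accepted only if twice its log-likelihood gain exceeds
$$\log n+2\Big(1-\frac{\log n}{2\log p}\Big)\log p=2\log p.$$
For covariate $j$, twice the gain is at most $\sup_{|t|<1}[-n\log\{1-c_j(t)^2\}]$, where $c_j(t)$ is the cosine of the angle between $X_j$ and $A(t)y$. By the choice of $c_0$, this is at most $(1+o_p(1))\log p$ for $j=1$.

For $j\ge2$, the variables $Z_j=g_j^\top y/\|y\|$ are standard normal. Gaussian tail bounds and (A.15) give, uniformly in $j$,
$$\|g_j\|^2/n=1+O_p(\sqrt{\log p/n}),\qquad |g_j^\top Wy|=O_p(\log p).$$
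Thus twice the gain is at most $Z_j^2+o_p(1)$, uniformly in $j$. Since
$$\max_jZ_j^2\le2\log p-\log\log p+O_p(1),$$
PVS returns the empty model with probability tending to one.

The profile log-likelihood of that model has derivative
$$-\operatorname{tr}G(t)+\frac{n\{y^\top Wy-t\|Wy\|^2\}}{\|A(t)y\|^2}.$$
Near zero, $|\operatorname{tr}G(t)|=|t\operatorname{tr}\{WG(t)\}|\le C|t|\log p$. By (A.15), with probability tending to one, the derivative is positive throughout a fixed interval $[-c,c]$. No maximizer lies in that interval.

These probabilities include the randomness of $X$. By Markov's inequality, we can fix nearly orthogonal realizations for which the conclusion still holds. The CPS bound follows from Theorem 1 and Section 4.3. □
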